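# A Sharp Bernstein Inequality for the Wideband Signal Subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** The signal subspace of a wideband array rotates as the frequency changes. Some estimators represent its projection matrix by a polynomial in frequency, with an order chosen by numerical experiment. In this paper, we determine that order for a uniform linear array, with no condition on the separation among sources. We first prove a Bernstein inequality for subspaces. Up to absolute constants, the largest frequency derivative of the projection matrix for $K$ sources is $\tau\log\big(2+K/(1+2\pi\tau(f_o-f)_+)\big)$, where $\tau$ is the aperture delay and $f_o$ is the half-wavelength frequency. It follows that, on wide bands of width $B$ free of spatial aliasing, order $O(B\tau\log(1/\epsilon))$ gives error $\epsilon$ for any number of sensors and sources. Aliasing multiplies this order by $\log K$. Both orders are optimal in the worst case. We also find the optimal order of the Lipschitz constant of a Vandermonde column space as a function of its nodes, and we show that removing one sensor can make every polynomial order insufficient.

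## I. Introduction

Wideband direction-of-arrival (DOA) estimators usually split the band into bins and then combine them, either coherently [1] or incoherently [2]. Selva [3], [4] proposed treating the signal projection matrix as a single function of frequency and replacing it by a polynomial. The benefit depends on the order $Q$ of this polynomial, since $Q+1$ matrices must stand in for all the bins. The order has to be fixed before the DOAs are known. In [3], the existence of such an order is argued from analyticity and compactness, and its value is left to numerical search.

For one source, the number of degrees of freedom is governed by the product of bandwidth and aperture [5]. For several sources, the standard perturbation bound divides by the smallest singular value of the response matrix, which can be exponentially small in the number of sources $K$. The analysis of clusters in [6] avoids this division, but its constants depend on the cluster sizes. Other bounds without a separation condition come from sparse Fourier interpolation. Chen, Kane, Price and Song [7] bound the effect of moving one frequency with a factor $\exp(K^2)$. Cai, Chen, Shao and Wang [8] show that the frequencies can be rounded to a grid with step of order $\epsilon/K^2$. To our knowledge, no earlier work gives a bound on the rotation of the subspace that is independent of $K$, or identifies when such a bound is possible.

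The purpose of this paper is to settle these questions for the uniform linear array (ULA). We view the noise subspace as a space of polynomials with prescribed zeros. When the frequency changes, the prescribed zeros move, and we are free to move the remaining zeros too. A suitable choice of this motion cancels the large terms produced by clustered sources.

The next section states the results and describes the organization of the paper.

### A. Notation and main symbols

- $c$ and $C$ are positive absolute constants that may change between occurrences. $a\asymp b$ means $cb\le a\le Cb$, and $x_+\equiv\max(x,0)$.
- $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm.
- $\mathbb T$ is the unit circle. Measures and $L^p$ norms on circles are normalized.
- $\mathcal P_n$ is the space of polynomials of degree at most $n$, with the $L^2(\mathbb T)$ norm. We identify it with $\mathbb C^{n+1}$ through the coefficients.
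- $M$ is the number of sensors, $n\equiv M-1$, and $1\le K\le n$.
- $\tau$ is the array length measured as a delay, and $f_o\equiv n/(2\tau)$.
- $\Gamma_K$ is the set of vectors $\boldsymbol\gamma$ formed by at most $K$ distinct numbers in $[-1,1]$, the sines of the DOAs.

## II. Variation of the signal subspace, main results, and paper organization

The response of the ULA to the $k$th source at frequency $f$ has components $e^{2\pi i f\tau\gamma_k m/n}$, $m=0,\dots,n$. Let $\mathbf P(f)=\mathbf P(f,\boldsymbol\gamma)$ be the orthogonal projection matrix onto the span of these responses. At the isolated frequencies where two responses coincide, it is defined by continuity. Define

$$
L(f)\equiv\log\Big(2+\frac{K}{1+2\pi\tau(f_o-f)_+}\Big),\qquad h(f)\equiv\frac1{\tau L(f)}. \tag{1}
$$

**Theorem 1.** *For all $M$, $K$ and $f>0$,*

$$
c\,\tau L(f)\le\sup_{\boldsymbol\gamma\in\Gamma_K}\|\partial_f\mathbf P(f,\boldsymbol\gamma)\|\le C\,\tau L(f). \tag{2}
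$$

*Moreover, for every $\boldsymbol\gamma\in\Gamma_K$ and $f\ge0$, $\mathbf P$ extends holomorphically to the disc $|f'-f|\le c\,h(f)$, where its norm is at most $2$.*

Thus, away from aliasing, the subspace of any number of sources rotates no faster than that of one endfire source, up to a constant.

Next, consider a band $[f_A,f_B]$ with $f_A\ge0$ and width $B$. Letting $\mathbf Y$ run over the matrix polynomials of order at most $Q$, define

$$
E_Q\equiv\sup_{\boldsymbol\gamma\in\Gamma_K}\ \inf_{\mathbf Y}\ \max_{f_A\le f\le f_B}\|\mathbf P(f,\boldsymbol\gamma)-\mathbf Y(f)\|,
$$

$$
\Omega\equiv\max_{f_A\le f\le f_B}\tau L(f)\sqrt{(f-f_A)(f_B-f)}. \tag{3}
$$

One of the lower bounds uses the condition

$$
K\ge\max\{2,\ \tau\min(f,f_o-f)\}. \tag{4}
$$

It holds at all frequencies if $K\ge\max(2,n/4)$, and at all $f\ge f_o$ if $K\ge2$.

**Theorem 2.** *If $\Omega<1$, then $E_Q\le(C\Omega)^{Q+1}$. If $\Omega\ge1$, then:*

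*(a) $E_Q\le Ce^{-cQ/\Omega}$ for all $Q$.*

*(b) $E_Q\ge c$ for $Q\le c\,\Omega$.*

*(c) $E_Q\ge ce^{-CQ/\Omega}$ for all $Q$, provided (4) holds at a frequency attaining the maximum in (3).*

For $\Omega\ge1$ and small $\epsilon$, the least order giving error $\epsilon$ therefore lies between $c\,\Omega$ and $C\Omega\log(1/\epsilon)$. Under (4), it is $\asymp\Omega\log(1/\epsilon)$. There are two main cases:

- **No aliasing.** If $f_B\le f_o$ and $f_A\le0.9f_o$, then $\Omega\asymp B\tau$ for all $K$ and $M$. Indeed, at $f=f_B-xB$ we have $L(f)\le\log(2+C/x)$, and the square root in (3) is at most $B\sqrt x$.
- **Aliasing.** If the center of the band is at or above $f_o$, as in the examples of [3], then $\Omega=\frac12B\tau\log(2+K)$.

The third result concerns arbitrary nodes $Z=(z_1,\dots,z_K)\in\mathbb C^K$. Let $\boldsymbol\Pi_Z$ project orthogonally onto the column space of the $M\times K$ Vandermonde matrix $[z_k^m]$, taken in confluent form if nodes are repeated.

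**Theorem 3.** *For all $Z,Z'\in\mathbb C^K$,*

$$
\|\boldsymbol\Pi_Z-\boldsymbol\Pi_{Z'}\|\le2\pi n(1+\log K)\max_k|z_k-z_k'|. \tag{5}
$$

*Over configurations of at most $K$ nodes, the factor $n(1+\log K)$ is optimal up to a constant, even for nodes on $\mathbb T$.*

Sec. III sets up the polynomial model. Secs. IV and V prove the upper and lower bounds, with the longer estimates deferred to the appendices. Sec. VI gives applications, and Sec. VII shows that uniform orders need not exist for other arrays.

## III. Signal model in terms of polynomials

We use the standard polynomial description of the noise subspace [9]. Define

$$
p(z)\equiv\prod_{k=1}^K(z-z_k),\qquad W_Z\equiv p\,\mathcal P_{n-K},
$$

$$
V_Z\equiv\Big\{\mathbf x:\ \sum_m x_mF_m=0\ \text{ for all }F\in W_Z\Big\},
$$

where the $F_m$ are the coefficients of $F$. Then $V_Z$ is the range of $\boldsymbol\Pi_Z$, and $\mathbf I-\overline{\boldsymbol\Pi_Z}$ is the projector onto $W_Z$. The dimension of $W_Z$ is constant, so $\boldsymbol\Pi_Z$ is smooth in $Z$, even where nodes collide.

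For a vector of velocities $\mathbf u\in\mathbb C^K$, define the seminorm

$$
S_Z(\mathbf u)\equiv\max_{F\in W_Z,\ \|F\|=1}\operatorname{dist}\Big(F(z)\sum_k\frac{u_k}{z-z_k},\ W_Z\Big).
$$

It is continuous in $(Z,\mathbf u)$. Along any smooth path of nodes,

$$
\|\dot{\boldsymbol\Pi}_Z\|=S_Z(\dot Z). \tag{6}
$$

To see this, let $\boldsymbol\Pi_W$ be the projector onto $W_Z$. Its derivative is Hermitian and block off-diagonal, so its norm is attained on $W_Z$. Differentiating $\boldsymbol\Pi_W(pq)=pq$ for fixed $q$ gives $\dot{\boldsymbol\Pi}_WF=(\mathbf I-\boldsymbol\Pi_W)\dot pq$, where $F=pq$. Finally, $\dot pq=-F\sum_k\dot z_k/(z-z_k)$.

For the array, the nodes and their velocities are

$$
s\equiv\frac{2\pi\tau f}{n}=\frac{\pi f}{f_o},\qquad z_k=e^{is\gamma_k},\qquad u_k=\frac{dz_k}{ds}=i\gamma_kz_k. \tag{7}
$$

We allow complex $s$, and write $V(s)$ and $\boldsymbol\Pi(s)$ for the corresponding subspace and orthogonal projector. Put $N(s)\equiv V(\bar s)^\perp$, which is the space $W_Z$ for the nodes $e^{-is\gamma_k}$. Both $V(s)$ and $N(s)$ are holomorphic families of subspaces.

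A real reference frequency $f$ will correspond to $s_0$. With $\delta\equiv(\pi-s_0)_+$, we have $L\equiv L(f)=\log(2+K/(1+n\delta))$.

The basic observation is the following. Let $\zeta_j$ run over *all* the zeros of $F\in W_Z$, with multiplicity. Let $U:\mathbb C\to\mathbb C$ be any function with $U(z_k)=u_k$, and set

$$
G(z)\equiv F(z)\sum_j\frac{U(\zeta_j)}{z-\zeta_j}=U(z)F'(z)-F(z)\sum_j\frac{U(z)-U(\zeta_j)}{z-\zeta_j}. \tag{8}
$$

The terms that do not come from the nodes belong to $W_Z$. Hence $\|G\|$ bounds the distance in the definition of $S_Z$. Since $\|F'\|\le n\|F\|$, we obtain

$$
S_Z(\mathbf u)\le n\Big(\sup_{\mathbb T}|U|+\operatorname{Lip}U\Big).
$$

For example, let $0<s<\pi$, and let $v$ be the odd, periodic function that is linear between the values $v(0)=0$, $v(s)=1$ and $v(\pi)=0$. Take $U(e^{i\omega})=ie^{i\omega}v(\omega)$, and extend it to $\mathbb C$ with the same Lipschitz constant by Kirszbraun's theorem. This gives, for every $K$ and every $\boldsymbol\gamma$,

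$$
\|\partial_f\mathbf P\|\le\pi\tau\Big(4+\frac{f_o}{\min(f,f_o-f)}\Big),\qquad 0<f<f_o .
$$

The sharp dependence in (2) needs finer information about the zeros.

## IV. Derivation of the upper bounds

For a nonzero $F\in\mathcal P_n$, define

$$
F^\sharp(z)\equiv\Big(\sum_{r\ge0}\frac{|F^{(r)}(z)|^2}{(2n)^{2r}}\Big)^{1/2},\qquad\text{so that}\quad\|F^\sharp\|_{L^2(\mathbb T)}\le\frac2{\sqrt3}\|F\|. \tag{9}
$$

Fix $z\in\mathbb T$ with $F(z)\neq0$. Put $\Lambda\equiv nF^\sharp(z)/|F(z)|$, and order the distances $d_j\equiv|z-\zeta_j|$ increasingly. Part (b) of the next lemma adapts Landau's lemma on logarithmic derivatives [10, Sec. 3.9].

**Lemma 1.** *(a) $d_j\ge j/(2e\Lambda)$. In particular, at most $2e\Lambda r$ zeros lie within distance $r$ of $z$.*

*(b) $\big|\sum_{d_j<r}(z-\zeta_j)^{-1}\big|\le C\Lambda$ for every $r>0$.*

*Proof.* Let $\ell\equiv\log(\Lambda/n)\ge0$. Taylor's formula gives $|F(w)|\le F^\sharp(z)e^{2n|w-z|}$. By Jensen's formula,

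$$
\sum_j\log^+(r/d_j)\le\ell+2nr .
$$

The left side is at least $j\log(r/d_j)$. Taking $r=j/(2n)$ gives $d_j\ge je^{-\ell/j}/(2en)$, which proves (a).

Taking $r=e/n$ shows that at most $\ell+2e$ zeros have $d_j<1/n$. Their reciprocal distances add up to at most $2en\big(e^\ell+(\ell+2e)e^{\ell/2}\big)\le C\Lambda$. This proves (b) for $r\le1/n$.

For $r>1/n$, we use the differentiated Poisson–Jensen formula

$$
\frac{F'(z)}{F(z)}=\sum_{d_j<r}\Big(\frac1{z-\zeta_j}+\frac{\overline{\zeta_j-z}}{r^2}\Big)-\frac1{\pi r}\int_0^{2\pi}\phi(t)e^{-it}dt,
$$

where $\phi(t)\equiv\log F^\sharp(z)+2nr-\log|F(z+re^{it})|$. This function is nonnegative and has mean at most $\ell+2nr$, so the last term is at most $2n\ell+4n\le C\Lambda$ in modulus. The left side is at most $2\Lambda$. By (a), the terms divided by $r^2$ add up to at most $2e\Lambda$. ∎

**Proof of (5).** The nodes are among the zeros of any $F\in W_Z$. Lemma 1(a) therefore gives

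$$
|F(z)|\sum_k|z-z_k|^{-1}\le2en(1+\log K)F^\sharp(z),\qquad z\in\mathbb T .
$$

Using (9) and $4e/\sqrt3<2\pi$, we get

$$
S_Z(\mathbf u)\le2\pi n(1+\log K)\max_k|u_k|. \tag{10}
$$

Now integrate (6) along the segment from $Z$ to $Z'$. ∎

In Apps. A and B, we prove a stronger estimate for the velocities (7):

$$
S_Z(\mathbf u)\le Cn\log\Big(2+\frac K{n\delta}\Big)\qquad\text{if }0\le s_0<\pi,\quad|s-s_0|\le\frac\delta{100}. \tag{11}
$$

Fix $a\ge1$. We use (10) if $n\delta\le100a$, and (11) otherwise. In both cases, (6) gives

$$
\|\boldsymbol\Pi(s)-\boldsymbol\Pi(s')\|\le C_a\,nL\,|s-s'|\qquad\text{if }|s-s_0|,\ |s'-s_0|\le a/n, \tag{12}
$$

where $C_a$ depends only on $a$.

**Upper bound and extension in Theorem 1.** The upper bound follows from (12) and (7).

If $|s-s_0|\le c/(nL)$, then (12) gives $\|\boldsymbol\Pi(s)-\boldsymbol\Pi(\bar s)\|\le1/2$. For $\mathbf x\in V(s)$ and $\mathbf y\in N(s)$, it follows that

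$$
\|\mathbf x+\mathbf y\|\ge\|\boldsymbol\Pi(\bar s)\mathbf x\|\ge\|\mathbf x\|/2 .
$$

So the two subspaces are complementary, and the projector onto $V(s)$ along $N(s)$ has norm at most $2$. It is holomorphic in $s$ and equals $\mathbf P$ on the real axis. Since it does not depend on $s_0$, the extensions to different discs agree. ∎

**Upper bounds in Theorem 2.** Let $f_c$ be the center of the band, and put $w(f)\equiv\sqrt{(f-f_A)(f_B-f)}$. By definition, $w(f)\le\Omega h(f)$. In particular, $B/2\le\Omega h(f_c)$. The Taylor series at $f_c$, together with the trivial bound $E_Q\le1$, gives $E_Q\le(C\Omega)^{Q+1}$.

Assume now that $\Omega\ge1$. We first check that

$$
B\le C\Omega^2h(f)\quad\text{throughout the band.} \tag{13}
$$

As $h$ is nonincreasing, it suffices to consider $f_B$. Put $t\equiv\min(B/2,1/\tau)$. Then $L(f_B-t)\ge cL(f_B)$, so $\Omega^2\ge c\,tB/h(f_B)^2$. If $t=1/\tau$, then $t\ge c\,h(f_B)$ and (13) follows. If $t=B/2$, then $B\le C\Omega h(f_B)$ and (13) follows again.

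Let $f=f_c+\frac B2\cos\theta$ and $|y|\le\eta\le1$. The point $f_c+\frac B2\cos(\theta+iy)$ is within $B\eta^2+2\eta w(f)$ of $f$. For $\eta=c/\Omega$ with $c$ small, (13) places it inside the disc of Theorem 1. Therefore

$$
\mathbf g(\theta)\equiv\mathbf P\big(f_c+\tfrac B2\cos\theta\big)
$$

is holomorphic and bounded by $2$ for $|\operatorname{Im}\theta|\le\eta$. On the real axis, Cauchy's estimate gives $\|\mathbf g^{(r)}\|\le2(r/\eta)^r$.

Jackson's operator $\mathcal J$ is a convolution with an even trigonometric polynomial of degree at most $Q$, and satisfies $\|\mathbf g-\mathcal J\mathbf g\|_\infty\le C_0\|\mathbf g'\|_\infty/(Q+1)$ [11]. Hence

$$
\|(1-\mathcal J)^r\mathbf g\|_\infty\le2\Big(\frac{C_0r}{(Q+1)\eta}\Big)^r .
$$

The difference $\mathbf g-(1-\mathcal J)^r\mathbf g$ is a polynomial of order at most $Q$ in $\cos\theta$. Taking $r=\lfloor(Q+1)\eta/(eC_0)\rfloor$ proves (a). ∎

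## V. Derivation of the lower bounds

The lower bounds come from a nearby complex frequency at which the signal and noise subspaces meet. We construct it in App. C.

**Lemma 2.** *If $f>0$ satisfies (4), there are $\boldsymbol\gamma\in\Gamma_K$ and $s_*\in\mathbb C$ such that $|s_*-s_0|\le C/(nL)$ and $V(s_*)\cap N(s_*)\neq\{0\}$.*

Near such a point, an accurate polynomial approximation must be large.

**Lemma 3.** *There are absolute constants $a\ge1$ and $\vartheta>0$ with the following property. Let $f$ and $\boldsymbol\gamma$ be as in Lemma 2, let $h=h(f)$, and let $\mathcal I$ be $[f-h,f]$ or $[f,f+h]$. If $\mathbf Y$ is a matrix polynomial with $\epsilon\equiv\max_{\mathcal I}\|\mathbf Y-\mathbf P\|\le1$, then*

$$
\epsilon^\vartheta A\ge c,\qquad\text{where }A\equiv1+\max_{|\zeta|\le2a}\|\mathbf Y(f+h\zeta)\|. \tag{14}
$$

*Proof.* We use $\zeta$ as the variable. Choose $a$ so that the point $\zeta_*$ of Lemma 2 satisfies $|\zeta_*|\le a$. By (12), $\boldsymbol\Pi$ has Lipschitz constant $\lambda\le C$ for $|\zeta|\le2a$.

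We claim that, for any holomorphic matrix $\mathbf X$, the function

$$
\varphi(\zeta)\equiv\log\|\mathbf X(\zeta)\boldsymbol\Pi(\zeta)\|+\lambda^2|\zeta|^2
$$

is subharmonic. Fix $\zeta_1$, and take a unit vector $\mathbf x_1\in V(\zeta_1)$ at which the norm is attained. Near $\zeta_1$, there is a holomorphic $\mathbf x(\zeta)\in V(\zeta)$ with $\boldsymbol\Pi(\zeta_1)\mathbf x(\zeta)=\mathbf x_1$. On a small circle $|\zeta-\zeta_1|=r$, it satisfies $\|\mathbf x\|^2\le(1-\lambda^2r^2)^{-1}$. Hence

$$
\log\|\mathbf X\boldsymbol\Pi\|\ge\log\|\mathbf X\mathbf x\|-\lambda^2r^2
$$

on that circle. The function $\log\|\mathbf X\mathbf x\|$ is subharmonic, and the circular mean of $\lambda^2|\zeta|^2$ exceeds its central value by $\lambda^2r^2$. This proves the local submean inequality and the claim. The same argument applies to the family $N$.

Apply the claim to $\mathbf Y-\mathbf I$ on $V$, and to $\mathbf Y$ on $N$. Both restricted norms are at most $\epsilon$ on $\mathcal I$, and at most $A$ on the disc. In the disc $|\zeta|<2a$ slit along $\mathcal I$, the slit has harmonic measure at least some $\vartheta>0$ at all points with $|\zeta|\le a$. By the two-constants theorem [12], both norms are at most $C\epsilon^\vartheta A$ at $\zeta_*$.

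On the other hand, a unit vector $\mathbf x\in V(\zeta_*)\cap N(\zeta_*)$ satisfies $1\le\|(\mathbf Y-\mathbf I)\mathbf x\|+\|\mathbf Y\mathbf x\|$. ∎

**Lower bound in Theorem 1.** One source with $\gamma=1$ gives $\|d\mathbf P/ds\|=\sqrt{(M^2-1)/12}$. This suffices when $L$ is below any fixed constant.

If $L$ is large enough, then (4) holds, $f\ge f_o/2$, and $h\le f/2$. Apply Lemma 3 with the constant polynomial $\mathbf Y=\mathbf P(f)$ and $\mathcal I=[f-h,f]$. It gives $\epsilon\ge c$, so $\|\partial_f\mathbf P(f',\boldsymbol\gamma)\|\ge c/h$ for some $f'\in\mathcal I$.

Since $\mathbf P$ depends only on the product $f\boldsymbol\gamma$, the DOA vector $(f'/f)\boldsymbol\gamma\in\Gamma_K$ gives at least half of this derivative at $f$. ∎

At $f=f_o$, this also proves the optimality statement in Theorem 3, because $|dz_k/ds|\le1$.

**Lower bounds in Theorem 2.** Let $f$ attain the maximum in (3), so that $w\equiv w(f)=\Omega h\ge h$. At least one of the two intervals in Lemma 3 lies in the band.

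Let $\mathbf Y$ have order at most $Q$ and error at most $1$ on the band. Then

$$
\|\mathbf Y(f+\zeta)\|\le2e^{2Q|\zeta|/w},\qquad\zeta\in\mathbb C. \tag{15}
$$

To prove this, write $f=f_c+\frac B2\cos\theta$ and $f+\zeta=f_c+\frac B2\cos(\theta'+i\eta)$ with $\eta\ge0$. The Bernstein–Walsh inequality [12] bounds the left side by $2e^{Q\eta}$. Besides,

$$
|\zeta|=B\,\Big|\sin\frac{\theta'+\theta+i\eta}2\Big|\,\Big|\sin\frac{\theta'-\theta+i\eta}2\Big|\ge\frac{\eta w}2,
$$

because both sines have modulus at least $\eta/2$, and one of them has modulus at least $|\sin\theta|/2$.

For (c), (15) gives $A\le3e^{4aQ/\Omega}$. Substituting this into (14) yields $\epsilon\ge ce^{-CQ/\Omega}$.

For (b), Theorem 1 provides $\boldsymbol\gamma$ with $\|\mathbf P'(f)\|\ge c/h$, and Cauchy's estimate gives $\|\mathbf P''\|\le C/h^2$ within distance $ch$ of $f$. So there is a point $f+t$ of the band with $|t|\le h$ and $\|\mathbf P(f+t)-\mathbf P(f)\|\ge c_1$, for an absolute $c_1>0$.

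If $Q\le\Omega$, then (15) and Cauchy's estimate give $\|\mathbf Y(f+t)-\mathbf Y(f)\|\le CQ/\Omega$. Hence the error is at least $(c_1-CQ/\Omega)/2$, which proves (b). ∎

## VI. Application of the bounds to wideband estimation

**Subspace estimation.** Let $\widehat{\mathbf P}_0(f_r)$ be independent estimates at $R>Q$ distinct frequencies of the band. Assume that their bias is at most $\beta$ and their variance at most $v$, both in Frobenius norm. Let $\widehat{\mathbf P}_1$ be the unweighted least-squares fit of [3]. For all $\boldsymbol\gamma\in\Gamma_K$,

$$
\frac1R\sum_r\mathcal E\big\{\|\widehat{\mathbf P}_1(f_r)-\mathbf P(f_r)\|_F^2\big\}\le ME_Q^2+\beta^2+\frac{Q+1}R\,v .
$$

Indeed, the fit is an orthogonal projection of rank $Q+1$ in the bin index. The three terms bound the residual of $\mathbf P$, the projected bias and the projected variance. By Theorem 2, for $\Omega\ge1$ and small $\epsilon$, the variance can be multiplied by $C\Omega\log(1/\epsilon)/R$ at a cost $M\epsilon^2$, whatever the DOAs are.

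**Maximum likelihood.** The deterministic cost function is $\sum_r\mathbf x_r^H(\mathbf I-\mathbf P(f_r,\boldsymbol\gamma))\mathbf x_r$. Chebyshev interpolation of $\mathbf P$ reduces it to $Q+1$ narrowband terms [4]. By the Lebesgue constant bound, the error is at most

$$
\Big(2+\frac2\pi\log(Q+1)\Big)E_Q\sum_r\|\mathbf x_r\|^2 .
$$

For $\Omega\ge1$, it follows that $O(\Omega\log(2\Omega/\epsilon))$ terms give error $\epsilon\sum_r\|\mathbf x_r\|^2$ over the whole search domain.

**Off-grid frequencies.** Consider two sets of $K$ distinct real frequencies $\nu_k$ and $\nu_k'$. Apply (5) with $z_k=e^{i\nu_kT/n}$ and let $n\to\infty$, so that the normalized Gram matrices converge. The projectors in $L^2[0,T]$ onto the two spans of exponentials then differ by at most

$$
2\pi T(1+\log K)\max_k|\nu_k-\nu_k'| .
$$

Any $K$ reals can be moved to distinct points of a grid by at most $K$ steps each. Therefore, a grid of step $\epsilon/(2\pi TK(1+\log K))$ represents every $K$-term exponential sum with relative error $\epsilon$. This improves the dependence on $K$ in [8] from $K^2$ to $K\log K$.

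## VII. An array with no uniform order

The argument in [3] is stated for a general array. The following example shows that its conclusion can fail, because $\mathbf P$ need not be jointly continuous in $f$ and $\boldsymbol\gamma$.

Remove the central sensor of a five-sensor ULA, which leaves the positions $m=-2,-1,1,2$. Take $K=3$ and any band containing a point $s_0\ge2\pi/3$. Then

$$
E_Q=\tfrac12\quad\text{for every }Q .
$$

To prove this, put $g\equiv2\pi/(3s_0)$ and $\boldsymbol\gamma=(-g,\eta,g)$, and let $\eta\to0$. The subspace is spanned by the vectors $(\cos msg)_m$, $(\sin msg)_m$ and $(e^{ims\eta})_m$. Let $\mathbf e\equiv(1,-1,-1,1)^T/2$.

- At $s=s_0$, the cosine vector is constant. The subspace tends to the span of $(1)_m$, $(m)_m$ and the sine vector, which is orthogonal to $\mathbf e$.
- At any nearby $s\neq s_0$, the limit contains the constant and cosine vectors. These span all even vectors, including $\mathbf e$.

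So $\mathbf e^H\mathbf P\mathbf e$ tends to $0$ at $s_0$ and to $1$ at nearby points. Approximating polynomials of a fixed order are bounded on the band, so a subsequence converges uniformly. The limit is continuous, which forces $E_Q\ge1/2$. The constant $\mathbf I/2$ attains this value.

## VIII. Conclusions

We have determined, up to absolute constants, how fast the signal subspace of a ULA can rotate with frequency, for every number of sensors and sources and with no separation condition. For $\Omega\ge1$, this fixes the polynomial order at any small fixed accuracy, and at every small accuracy under (4). For a few sources well below $f_o$, we have not shown that the full factor $\log(1/\epsilon)$ is necessary; for one source it is not, since $\mathbf P$ is then entire. The constants have not been optimized.

## Appendix A. Bounds for localized and holomorphic velocities

**Lemma 4.** *Let $z_0\in\mathbb C$ and $\rho,\eta>0$. Suppose that $|u_k|\le1$, that $u_k=0$ whenever $|z_k-z_0|>\rho$, and that $|u_k-u_l|\le|z_k-z_l|/\eta$. Then $S_Z(\mathbf u)\le Cn\log(2+\rho/\eta)$.*

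*Proof.* We may assume $\eta\le\rho$. A Lipschitz extension followed by a cutoff gives $U$ with $U(z_k)=u_k$, $|U|\le1$, $\operatorname{Lip}U\le C/\eta$, and support in $|z-z_0|\le2\rho$. Take $G$ as in (8), and let $z\in\mathbb T$.

If $|z-z_0|\le4\rho$, only zeros with $d_j<7\rho$ contribute. By Lemma 1,

$$
\Big|\frac{G(z)}{F(z)}\Big|\le\Big|\sum_{d_j<7\rho}\frac1{z-\zeta_j}\Big|+\sum_{d_j<7\rho}\frac C{\max(\eta,d_j)}\le C\Lambda\log(2+\rho/\eta).
$$

If $d\equiv|z-z_0|>4\rho$, the contributing zeros satisfy $d/2\le d_j\le2d$, and Lemma 1(a) gives $|G/F|\le C\Lambda$.

Since $\Lambda|F|=nF^\sharp$, (9) completes the proof. ∎

**Lemma 5.** *Let $K/(100n)\le\rho\le1$ and $\big|\log|z_k|\big|\le\rho$. If $U$ is holomorphic and bounded by $1$ on the closed annulus $\big|\log|z|\big|\le3\rho$, and $u_k=U(z_k)$, then $S_Z(\mathbf u)\le Cn$.*

The proof uses two classical weak-type inequalities:

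- For a nonzero polynomial $q$ of degree at most $K$, the subset of $\mathbb T$ where $|q'/q|>y$ has measure at most $CK/y$; see [13].
- The analytic and anti-analytic parts of $\phi\in L^1(\mathbb T)$ exceed $y$ in modulus on a set of measure at most $C\|\phi\|_1/y$. This is Kolmogorov's theorem [11].

The use of the first inequality to separate two terms follows Nazarov's approach to the Turán lemma [13].

*Proof.* By continuity, we may assume that the nodes are distinct. Take unit vectors $F\in W_Z$ and $\mathbf x\in V_Z$, with $x_m=\sum_kb_kz_k^m$. By duality, it suffices to bound

$$
\Sigma\equiv\sum_kb_kU(z_k)F'(z_k).
$$

Define

$$
X_0(z)\equiv\sum_k\frac{b_k}{z-z_k},\qquad X_1(z)\equiv\sum_k\frac{b_kz_k^M}{z-z_k},
$$

$$
X(z)\equiv\sum_{m=0}^nx_mz^{-m-1}=X_0(z)-z^{-M}X_1(z).
$$

On $\mathbb T$, we have $\|X\|_2=1$ and $\|X'\|_2\le M$. The function $\Phi_+\equiv FX_0$ is a polynomial, and $\Phi_-\equiv z^{-M}FX_1$ contains only negative powers. Thus $\Phi_+$ and $-\Phi_-$ are the analytic and anti-analytic parts of $FX$, whose $L^1$ norm is at most $1$.

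*Step 1.* We show that

$$
\|\Phi_+\|_{L^1(|z|=e^{-t})}+\|\Phi_-\|_{L^1(|z|=e^{t})}\le C,\qquad\rho\le t\le3\rho. \tag{16}
$$

Let $E\subset\mathbb T$ be the set where $|X_0'/X_0|$ or $|X_1'/X_1|$ exceeds $M/4$. Its measure is at most $CK/M\le C\rho$. We have the identity

$$
X'-\frac{X_0'}{X_0}X=z^{-M}X_1\Big(\frac Mz+\frac{X_0'}{X_0}-\frac{X_1'}{X_1}\Big).
$$

Outside $E$, the last factor has modulus at least $M/2$, so $|X_0|+|X_1|\le C(|X|+|X'|/M)$ there. By the Cauchy–Schwarz inequality, $\int_{\mathbb T\setminus E}|\Phi_\pm|\le C$. Kolmogorov's theorem gives $\int_E|\Phi_\pm|^{1/2}\le C\rho^{1/2}$.

By subharmonicity, $|\Phi_\pm|^{1/2}$ on $|z|=e^{\mp t}$ is bounded by the Poisson integral of its values on $\mathbb T$. The Poisson kernel has $L^1$ norm $1$ and $L^2$ norm at most $C\rho^{-1/2}$. Splitting the boundary values over $\mathbb T\setminus E$ and $E$, and applying Young's inequality, bounds the $L^2$ norm of this Poisson integral by $C$. This is (16).

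*Step 2.* For $2\rho\le t\le3\rho$, the residue theorem gives

$$
2\pi i\,\Sigma=\oint_{\mathbb T}UF'X\,dz+\oint_{|z|=e^t}UF'z^{-M}X_1\,dz-\oint_{|z|=e^{-t}}UF'X_0\,dz .
$$

The first integral has modulus at most $2\pi n$. For the other two, we write

$$
F'z^{-M}X_1=\Phi_-'+\Phi_-\Big(\frac Mz-\frac{X_1'}{X_1}\Big),\qquad F'X_0=\Phi_+'-\Phi_+\frac{X_0'}{X_0}.
$$

On the respective circles, (16) and Cauchy's formula give $\|\Phi_\pm'\|_1\le C/\rho$ and $\sup|\Phi_\pm|\le C/\rho$. Each logarithmic derivative is a sum of at most $2K$ terms $\pm1/(z-b)$.

For any $b\in\mathbb C$, the area integral of $|\Phi_\pm|/|z-b|$ over the ring swept by the circle is at most $C$. To see this, use (16) where $|z-b|\ge\rho$, and the supremum bound where $|z-b|<\rho$. So each of these terms contributes at most $C/\rho$ on average over $t$.

Altogether, $|\Sigma|\le C(n+K/\rho)\le Cn$. ∎

## Appendix B. Derivation of the bound below the half-wavelength frequency

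We prove (11). Suppose first that $s_0\le1$, so that $|s|\le1.04$. Then

$$
|z_k-1|\le C|s|,\qquad|z_k-z_l|\ge c|s||\gamma_k-\gamma_l|,\qquad|u_k-u_l|\le C|\gamma_k-\gamma_l| .
$$

Lemma 4, with $\rho\asymp\eta\asymp|s|$, gives $S_Z(\mathbf u)\le Cn$. The point $s=0$ follows by continuity.

Now let $1<s_0<\pi$. Put $\rho\equiv\max(\delta,K/n)/100$, $\omega_k\equiv s\gamma_k$ and $x_k\equiv\pi-|\operatorname{Re}\omega_k|$. Then

$$
|\operatorname{Im}\omega_k|\le\rho,\qquad x_k\ge\delta/2,\qquad|x_k-x_l|\le C|z_k-z_l| .
$$

With the principal logarithm, $u_k=z_k\log(z_k)/s$, and $|s|\ge1/2$. We split the logarithm as

$$
\log z=\psi(z)+r(z),\qquad\psi(z)\equiv\log(1+tz)-\log(1+t/z),\qquad t\equiv e^{-4\rho}.
$$

Let $z=e^{i\omega}$ with $|\operatorname{Im}\omega|\le3\rho$ and $x\equiv\pi-|\operatorname{Re}\omega|\ge0$. Then $|1+tz|\asymp|z+t|\asymp\rho+x$. Hence $\psi$ is holomorphic and bounded by $C$ on the annulus of Lemma 5. The velocities $z_k\psi(z_k)$ therefore contribute at most $Cn$.

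For the remainder, $r(1)=0$ and

$$
r'(z)=\frac{1-t^2}{(z+t)(1+tz)},\qquad\text{so}\qquad|r'|\le\frac{C\rho}{(\rho+x)^2},\qquad|r|\le\frac{C\rho}{\rho+x}.
$$

Put $v_k\equiv z_kr(z_k)$. With $x\equiv\min(x_k,x_l)$, we have

$$
|v_k|\le\frac{C\rho}{\rho+x_k},\qquad|v_k-v_l|\le\frac{C\rho}{\rho+x}\,\frac{|z_k-z_l|}{x}. \tag{17}
$$

If $|\operatorname{Re}(\omega_k-\omega_l)|\le\pi$, the second inequality follows by integrating along the segment from $\omega_k$ to $\omega_l$. Otherwise $|z_k-z_l|\ge cx$, and it follows from the first.

Take a partition of unity $\sum_{j\ge0}\chi_j=1$ on $[0,\infty)$, with $\chi_j\ge0$ and $\operatorname{Lip}\chi_j\le C/(2^j\rho)$. Let $\chi_0$ be supported in $[0,2\rho]$, and $\chi_j$ in $[2^{j-1}\rho,2^{j+1}\rho]$ for $j\ge1$.

By (17), the velocities $2^j\chi_j(x_k)v_k$ are bounded by $C$ and vanish for $|z_k+1|>C2^j\rho$. Their Lipschitz constant is at most $C/\delta$ for $j=0$, and at most $C/(2^j\rho)$ for $j\ge1$. Lemma 4 now gives

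$$
S_Z(\mathbf v)\le Cn\log(2+\rho/\delta)+Cn\sum_{j\ge1}2^{-j},
$$

which proves (11). ∎

## Appendix C. Construction of the complex frequency in Lemma 2

Let $\mathbf A(s)$ have components $M^{-1/2}e^{is\gamma_k(m-n/2)}$. Then

$$
[\mathbf A(\bar s)^H\mathbf A(s)]_{k,l}=D(s(\gamma_l-\gamma_k)),\qquad D(\omega)\equiv\frac{\sin(M\omega/2)}{M\sin(\omega/2)} .
$$

It suffices to make this matrix singular at a point $s_*$ where the nodes are distinct. They are automatically distinct if $s_*$ is not real.

Put $d\equiv\min(s_0,\delta)$ and $m_0\equiv\max(1,\lfloor s_0/\pi\rfloor)$. Condition (4) reads $K\ge\max(2,nd/(2\pi))$. We distinguish three cases, after describing a configuration used in the first two.

### A. Two blocks of sources

Take $J\le K/2$ and $\omega_0\in[s_0/4,s_0]$ with $M\omega_0\in\frac\pi2+\pi\mathbb Z$. For $0\le j,k<J$, put

$$
\omega_j\equiv\omega_0-\frac{2\pi j}M,\qquad\theta_{jk}\equiv\frac{\omega_j+\omega_k}2,\qquad[\mathbf H]_{j,k}\equiv\frac1{M|\sin\theta_{jk}|} .
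$$

In both cases below, the $\omega_j$ are positive and the $\sin\theta_{jk}$ have a common sign. We place sources at $\pm\omega_j/s_0$ and write

$$
s=s_0(1+\xi),\qquad\xi\equiv\frac\sigma{M\omega_0},\qquad\text{so that}\quad|s-s_0|\le\frac{4|\sigma|}M .
$$

The determinant of $\mathbf A(\bar s)^H\mathbf A(s)$ is $\det(\mathbf T+\widetilde{\mathbf H})\det(\mathbf T-\widetilde{\mathbf H})$, where

$$
[\mathbf T]_{j,k}\equiv D((\omega_j-\omega_k)(1+\xi)),\qquad[\widetilde{\mathbf H}]_{j,k}\equiv D(2\theta_{jk}(1+\xi)).
$$

Put $\varepsilon\equiv J/(M\omega_0)+\max_{j,k}[\mathbf H]_{j,k}$, and assume that $\varepsilon|\sigma|\le c$.

We have $\mathbf T=\mathbf B(\bar\xi)^H\mathbf B(\xi)$, where $[\mathbf B(\xi)]_{m,j}\equiv M^{-1/2}e^{-2\pi ij(1+\xi)(m-n/2)/M}$. The columns of $\mathbf B(0)$ are orthonormal. Expanding in powers of $\xi$ gives $\|\mathbf B(\xi)-\mathbf B(0)\|\le e^{\pi J|\xi|}-1$, and hence $\|\mathbf T-\mathbf I\|\le C\varepsilon|\sigma|$.

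Next, with $\beta_{jk}\equiv\theta_{jk}/\omega_0=1-O(\varepsilon)$, which lies in $(0,1]$,

$$
[\widetilde{\mathbf H}]_{j,k}=\frac{\pm(-1)^{j+k}\cos(\sigma\beta_{jk})}{M\sin(\theta_{jk}+\sigma\beta_{jk}/M)}=\pm(-1)^{j+k}[\mathbf H]_{j,k}\Big(\cos\sigma+O\big(\varepsilon|\sigma|e^{|\sigma|}\big)\Big).
$$

In each expression, the sign $\pm$ is independent of $j$ and $k$.

Conjugate by $\operatorname{diag}((-1)^j)$. Since $\mathbf H$ has positive components, one of the two matrices $\mathbf T\pm\widetilde{\mathbf H}$ becomes a holomorphic matrix $\mathbf G(\sigma)$ with

$$
\|\mathbf G(\sigma)-(\mathbf I-\cos\sigma\,\mathbf H)\|\le C\varepsilon|\sigma|\big(1+e^{|\sigma|}\|\mathbf H\|\big). \tag{18}
$$

Also, $\mathbf G(0)=\mathbf I-\mathbf H$ is positive semidefinite, so $\|\mathbf H\|\le1$.

We will use the matrix form of Rouché's theorem. If $\|\mathbf G_0^{-1}\|\,\|\mathbf G-\mathbf G_0\|<1$ on a circle, then $\det\mathbf G$ and $\det\mathbf G_0$ have equally many zeros inside it. This follows from the argument principle along the linear homotopy.

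### B. Large $L$

This configuration is modeled on the extremal example for Kadec's $1/4$ theorem [14]. Assume that $\lambda\equiv(K/(1+n\delta))^{1/3}$ exceeds a large absolute constant, so that $L\asymp\log\lambda$. Choose

$$
g\equiv\lceil\lambda(1+n\delta)\rceil+\tfrac12,\qquad J\equiv\lceil\lambda^2(1+n\delta)\rceil,\qquad\omega_0\equiv\pi m_0-\frac{\pi g}M .
$$

Then $g\le J\le2K/\lambda$ and $\pi g/M\ge\delta$. So the requirements on the blocks hold, $\varepsilon\le C/\lambda$, and

$$
\frac1{\pi(g+j+k)}\le[\mathbf H]_{j,k}\le\frac1{2(g+j+k)} .
$$

The upper inequality gives $\|\mathbf H\|_F^2\le CL$.

The lower inequality gives $\|\mathbf H\|\ge1-C/L^2$, by the following argument for sections of the Hilbert matrix (compare [15]). Comparing kernels on unit squares shows that $\|\mathbf H\|$ is at least the norm of the kernel $1/(\pi(x+x'))$ on $L^2[g/2,g/2+J]$. In logarithmic coordinates, this is convolution with the probability density $\mu(t)=1/(2\pi\cosh(t/2))$ on an interval of length $T=\log(1+2J/g)\asymp L$. For a normalized half sine wave $\phi$ on that interval,

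$$
1-\langle\mu*\phi,\phi\rangle=\frac12\int\mu(t)\|\phi-\phi(\cdot-t)\|^2dt\le\frac{\pi^2}{2T^2}\int t^2\mu(t)\,dt\le\frac C{L^2}.
$$

Write the eigenvalues of $\mathbf H$ exceeding $1/2$ as $1/\cosh y_l$, with $y_l\ge0$. There are at most $CL$ of them, and the smallest $y_l$ is at most $C_1/L$. So there is a radius $r\in[2C_1/L,3C_1/L]$ at distance at least $c/L^2$ from every $y_l$. On $|\sigma|=r$,

$$
\Big|1-\frac{\cos\sigma}{\cosh y_l}\Big|=\frac2{\cosh y_l}\Big|\sin\frac{\sigma+iy_l}2\,\sin\frac{\sigma-iy_l}2\Big|\ge\frac c{L^4}.
$$

The remaining eigenvalues of $\mathbf I-\cos\sigma\,\mathbf H$ have modulus at least $1/4$. This matrix is normal, so its inverse has norm at most $CL^4$ on the circle. It is singular at a point $iy_l$ inside the circle.

The error in (18) is at most $C/\lambda$, which is much smaller than $L^{-4}$. Hence $\det\mathbf G$ has a zero with $|\sigma|\le C/L$. At that zero, each phase $\pm\omega_j$ has moved by less than $1/M$. The original phases are separated by at least $2\pi/M$ modulo $2\pi$, so the nodes remain distinct.

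### C. Bounded $L$ and large $nd$

When $L$ is bounded, it is enough to obtain $|s_*-s_0|\le C/n$. Let $\kappa\le1/(4\pi)$ be a small absolute constant, and suppose that $nd\ge2/\kappa$. Take $J\equiv\lfloor\kappa nd\rfloor$, and take $\omega_0\in(s_0-\pi/M,s_0]$ with $M\omega_0\in\frac\pi2+\pi\mathbb Z$.

Condition (4) gives $2J\le K$. All $\omega_j$ are within $2\pi\kappa d$ of $s_0$, and $\sin s_0\ge2d/\pi$. Therefore $\varepsilon\le C\kappa$, and $\mathbf H$ agrees, to relative error $O(\kappa)$, with the matrix $\mathbf H_1$ whose components all equal $1/(M\sin s_0)$.

The only nonzero eigenvalue of $\mathbf H_1$ is $1/\cosh y\equiv J/(M\sin s_0)\asymp\kappa$. On the disc $|\sigma-iy|\le1/2$, (18) gives

$$
\|\mathbf G(\sigma)-(\mathbf I-\cos\sigma\,\mathbf H_1)\|\le C\kappa\log(1/\kappa).
$$

Since $\cos(iy+\zeta)/\cosh y=e^{-i\zeta}+O(\kappa^2)$ for $|\zeta|\le1/2$, the inverse of $\mathbf I-\cos\sigma\,\mathbf H_1$ is bounded by $C$ on the boundary of the disc. This matrix is singular at the center. Fixing $\kappa$ small enough, we obtain a nonreal zero of $\det\mathbf G$ with $|\sigma|\le C$.

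### D. Bounded $L$ and bounded $nd$

Here $M\ge3$, because $K\ge2$. The equation $D(\omega)^2=1$ has a nonreal root $\omega_*$ with $|\omega_*|\le C/M$. Indeed, $D^2-1$ is a trigonometric polynomial of degree $n\ge2$, and its only real zero modulo $2\pi$ is a double zero at the origin. So a nonreal root exists for each $M$. For large $M$, the bound follows from Hurwitz's theorem, since $D(2x/M)\to(\sin x)/x$ and $\sin x+x$ has nonreal zeros.

For two sources at $\pm\gamma_0$, the determinant is $1-D(2\gamma_0s)^2$. One of the following two alternatives applies:

- If $s_0\le C/n$, take $\gamma_0=1/2$ and $s_*=\omega_*$.
- If $\delta\le C/n$, take $\gamma_0=\min(1,\pi m_0/s_0)\ge1/2$ and $s_*=(2\pi m_0+\omega_*)/(2\gamma_0)$.

In both alternatives, $s_*$ is nonreal and $|s_*-s_0|\le C/n$. This completes the proof of Lemma 2. ∎
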